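# Confidence Regions for Kernel Methods under Arbitrary Noise: White Components Are the Only Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence regions for the noise-free outputs of an arbitrary regression function, when all that is known about the noise is that it is independent of the i.i.d. inputs. We build an exact, non-asymptotic region whose limiting radius is optimal for every stationary ergodic noise. This radius is the size of the largest i.i.d. sequence that can be split off the noise as an independent summand. We then determine when linear processes have such a *white component*. Stable autoregressions with Gaussian or Laplace innovations have one, while nontrivial linear processes with bounded innovations never do.

We also prove finite-sample bounds. Under any nontrivial ARMA noise with, for example, uniform innovations, the error of a kernel estimate can be certified within a constant factor, down to the level $n^{-1/2}$ up to logarithms. This is far below the $n^{-1/4}$ barrier for white Gaussian noise of known variance. For stationary Gaussian noise, the optimal radius is governed by the smallest eigenvalue of the covariance matrix, and an efficiently computable ball nearly attains it.

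## 1 Introduction

Error bounds for kernel methods usually assume that the true function lies in the chosen Reproducing Kernel Hilbert Space (RKHS) and has a known norm bound; see Teutsch et al. (2026) for recent results. Csáji and Kis (2019) removed this assumption. They built exact confidence regions for the *ideal representation*, the kernel model that interpolates the noise-free outputs, for an arbitrary true function. Their experiments suggested that the regions shrink, and they left *consistency* and *finite-sample size* open. Later consistency results restrict the function again, for example, to linear models (Szentpéteri and Csáji, 2024) or to band-limited functions (Csáji and Horváth, 2026).

For arbitrary functions, the known results are mostly negative. With white Gaussian noise of known variance, an honest confidence ball cannot shrink faster than $n^{-1/4}$, however smooth the function is (Li, 1989; see also Robins and van der Vaart, 2006). If the variance is only known to lie in a fixed interval, the ball cannot shrink at all (Baraud, 2004). Barber (2020) proved a related impossibility theorem for binary outputs.

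These results concern independent observations, whereas disturbances in system identification are usually *colored*. We show that this can change the answer completely. We require finite-sample coverage for *every* function and *every* noise sequence independent of the inputs, and prove the following.

1. One exact region attains the optimal limiting radius for all stationary ergodic noises. Consistency is possible if and only if the noise has no nondegenerate white component (Theorems 1 and 2).
2. A nontrivial linear process with light-tailed innovations has such a component if and only if its innovations have a Gaussian factor and its transfer function has no zero on the unit circle. The tail condition cannot be dropped (Theorem 3).
3. For ARMA noises with bounded, sharp-edged innovations, the radius adapts to the actual estimation error, down to $n^{-1/2}$ up to logarithms (Theorem 4 and Corollary 1).
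4. For all stationary Gaussian noises, we give nearly matching finite-sample upper and lower bounds (Theorem 5).

For example, let $\varepsilon_t=0.1\,\varepsilon_{t-1}+\xi_t$. If $\xi_t$ is Gaussian or Laplace, no honest region shrinks. If $\xi_t$ is uniform, one region attains all the usual Sobolev rates up to logarithms, without being told anything about the function or the noise.

Our approach has several predecessors. Campi and Weyer (2010) used input randomness to handle arbitrary noise in parametric models. Benjamini and Yu (2013) used the order of the inputs to separate signal variance from correlated noise in replicated experiments. Davies et al. (2009) define regions by residual tests, and Mooij et al. (2009) fit models by minimizing residual dependence. Reading a white noise level from the smallest covariance eigenvalue goes back to Pisarenko (1973). To our knowledge, the optimal size of assumption-free regions under dependent noise has not been determined before.

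## 2 Preliminaries

We observe inputs $x_t\in\mathbb R^d$ and outputs
$$y_t=f_*(x_t)+\varepsilon_t,\qquad t=1,\dots,n,\qquad n\ge2,$$
where $f_*$ is an arbitrary measurable function. We write $f(x)=(f(x_1),\dots,f(x_n))$ and $y^*=f_*(x)$.

For a strictly positive definite kernel and distinct inputs, the Gram matrix $\mathrm K_x$ is invertible, and the ideal representation has coefficients $\mathrm K_x^{-1}y^*$. A region for the ideal representation is therefore the same as a region for $y^*\in\mathbb R^n$. We work with the latter.

The empirical distribution of the entries of a vector $h$ is denoted by $\nu_h$, and $h_\pi=(h_{\pi(1)},\dots,h_{\pi(n)})$. We write $a\wedge b=\min\{a,b\}$. Positive constants $C,c$ may change from line to line.

For a weakly stationary noise, $S$ is its spectral measure on $\mathbb R/\mathbb Z$, and $\lambda_N$ is the smallest eigenvalue of the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_N)$. The sequence $\lambda_N$ decreases to $\lambda_\infty$, the essential infimum of the density of the absolutely continuous part of $S$. For a filter $b$, we put $\hat b(\omega)=\sum_tb_te^{2\pi\mathrm it\omega}$.

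We use two published inequalities. First, let $X=\sum_ta_{t,\pi(t)}$, where $a_{t,s}\in[0,1]$ and $\pi$ is a uniform permutation. Chatterjee (2007, Proposition 1.1) proved that $\mathbb P(|X-\mathbb EX|\ge z)\le2\exp(-z^2/(4\mathbb EX+2z))$. Taking $z=2\sqrt{u\,\mathbb EX}+2u$ gives
$$\mathbb P\big(|\sqrt X-\sqrt{\mathbb EX}|>3\sqrt u\big)\le2e^{-u}.\tag{1}$$

Second, let $\{X_t\}$ be independent, with independent copies $\{X_t'\}$. Esseen (1968) proved that, with an absolute constant $C_0$, every interval $J$ of length $w>0$ satisfies
$$\mathbb P\Big(\sum_tX_t\in J\Big)\le C_0\Big(\sum_t\mathbb E\big[w^{-2}(X_t-X_t')^2\wedge1\big]\Big)^{-1/2}.\tag{2}$$

## 3 Confidence Regions under Arbitrary Noise

### 3.1 Honest Regions and Their Size

**Assumption 1.** *The inputs are i.i.d., and the input sequence is independent of the noise sequence.*

This is our only assumption for coverage. The input distribution is unknown, and the noise may be dependent, nonstationary, heavy-tailed or deterministic.

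**Definition 1.** A possibly randomized region $R_n=R_n(x,y)\subseteq\mathbb R^n$ is *honest* if $\mathbb P(y^*\in R_n)\ge1-\delta$ for every $f_*$ and all distributions satisfying Assumption 1. It is *exact* if equality always holds.

Here $\delta\in(0,1)$ is fixed. Regions are assumed to have Borel graphs, and probability spaces are completed.

A constant offset cannot be attributed to either the function or the noise, and moments need not exist. We therefore measure size by the *spread*,
$$\operatorname{sp}(Q)^2=\mathbb E\big[(X-X')^2\wedge1\big],\qquad X,X'\text{ independent with law }Q.$$
It is continuous under weak convergence and vanishes only for point masses. It is a truncated standard deviation, in the sense that
$$\min_z\mathbb E[(X-z)^2\wedge1]\le\operatorname{sp}(Q)^2\le4\min_z\mathbb E[(X-z)^2\wedge1].\tag{3}$$
By Minkowski's inequality, $\operatorname{dist}(\mu,\mu')=\operatorname{sp}(\nu_{\mu-\mu'})$ is a pseudometric. The *radius* of a region is
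$$\operatorname{rad}(R_n)=\sup_{\mu\in R_n}\operatorname{dist}(\mu,y^*)\in[0,1],$$
with $\sup\emptyset=0$. Regions are *consistent* if their radii tend to zero in probability.

### 3.2 White Components

**Definition 2.** A law $Q$ on $\mathbb R$ is a *white component* of a process $(\varepsilon_t)_{t\in\mathbb Z}$ if $\varepsilon\overset d=H+E$, where $H$ is i.i.d. with marginal $Q$ and the process $E$ is independent of $H$. The *white radius* $\rho$ of the process is the supremum of $\operatorname{sp}(Q)$ over its white components.

A white component cannot be told apart from a very rough part of the regression function. The next statement makes this precise, using a randomization device in the spirit of Barber (2020).

**Proposition 1.** *Let Assumption 1 hold with a nonatomic input law, and let $R_n$ be honest. Let $H\in\mathbb R^n$ have i.i.d. entries, and let $E\in\mathbb R^n$ be independent of $H$. Then, for every $f_*$ and $r>0$,*
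$$\mathbb P(\operatorname{rad}(R_n)\ge r)\ge1-\delta-\mathbb P(\operatorname{sp}(\nu_H)<r)-\operatorname{TV}(H+E,\varepsilon),$$
*where $\operatorname{TV}$ is the total variation distance between the laws on $\mathbb R^n$.*

*Proof.* Take $(H,E)$ independent of the inputs. Partition the input space into $M$ cells of equal probability. Let $\zeta$ be a random function that is constant on each cell, with values that are fresh i.i.d. copies of $H_1$. Apply honesty to the function $f_*+\zeta$ and the noise $E$, and average over $\zeta$:
$$\mathbb P\big(y^*+\zeta(x)\in R_n(x,y^*+\zeta(x)+E)\big)\ge1-\delta.$$
Given inputs that lie in distinct cells, $\zeta(x)$ is distributed as $H$. Two inputs share a cell with probability at most $n^2/M$. Letting $M\to\infty$, we may thus replace $\zeta(x)$ by $H$.

On the resulting event, the region computed from $(x,y^*+H+E)$ contains a point at distance $\operatorname{sp}(\nu_H)$ from $y^*$. Replacing these data by $(x,y^*+\varepsilon)$ changes probabilities by at most $\operatorname{TV}(H+E,\varepsilon)$. ∎

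The proof uses coverage only under the noise $E$. The regions of Csáji and Kis (2019), with sign changes or permutations, are valid for $E=0$. Taking $H\overset d=\varepsilon$ shows that, for such inputs, they are inconsistent under every nondegenerate i.i.d. noise. The main question is whether white components are the *only* obstacle.

## 4 Non-Asymptotic Framework

### 4.1 Perturbed Counts

Fix a countable *dictionary* of measurable functions $g_j$, with weights $L_j\ge0$ such that $\sum_je^{-L_j}\le1$. It may contain kernel estimates computed from independent data. The dictionary affects the size of the region, but not its coverage.

To test a candidate $\mu\in\mathbb R^n$, put $h=\mu-g_j(x)$ and $e=y-\mu$. If $\mu=y^*$, then $h$ is i.i.d. and independent of $e$. Replacing one entry of $h$ by another should then have little effect on the frequency of any local pattern.

For an integer $0\le k<n/2$ and $t\in T_k=\{k+1,\dots,n-k\}$, define the window
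$$W_t=(h_{t-k},\dots,h_{t+k},e_{t-k},\dots,e_{t+k})\in\mathbb R^{4k+2}.$$
Let $W_t[z]$ be this window with $h_t$ replaced by $z$. Let $\mathcal P_k$ be the family of intersections of at most $4k+3$ open or closed half-spaces of $\mathbb R^{4k+2}$. For $P\in\mathcal P_k$, the *reference* and *perturbed* counts are
$$N_P=\sum_{t\in T_k}\mathbb I(W_t\in P),\qquad\bar N_P=\frac1n\sum_{t\in T_k}\sum_{s=1}^n\mathbb I(W_t[h_s]\in P).$$
We compare them on the square-root scale, which is sensitive to rare patterns:
$$\Delta_k(h,e)=\sup_{P\in\mathcal P_k}\Big|\sqrt{N_P}-\sqrt{\bar N_P}\Big|.$$

**Lemma 1.** *For fixed $h,e\in\mathbb R^n$, $u>0$ and a uniform permutation $\pi$,*
$$\mathbb P\big(\Delta_k(h_\pi,e)^2>36(k+1)u\big)\le4(k+1)(n^2+1)^{(4k+3)^2}e^{-u}.$$

*Proof.* All windows below are formed from $(h_\pi,e)$. Split $T_k$ into residue classes modulo $k+1$, and fix a nonempty class $I$. Let $\nu_I$ be the empirical law of $(h_{\pi(t)})_{t\in I}$. Since $P$ is convex, $J_t=\{z:W_t[z]\in P\}$ is an interval.

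Condition on $\pi$ outside $I$. This fixes $\nu_I$ and the intervals $J_t$ for $t\in I$, while $\pi$ is a uniform bijection from $I$ to $\pi(I)$. The count $N_{P,I}=\sum_{t\in I}\mathbb I(h_{\pi(t)}\in J_t)$ has conditional mean $\sum_{t\in I}\nu_I(J_t)$.

Both quantities depend on $P$ only through its trace on at most $n^2$ fixed points $W_t[h_s]$. Half-spaces of $\mathbb R^{4k+2}$ have VC dimension $4k+3$, so Sauer's lemma allows at most $(n^2+1)^{(4k+3)^2}$ traces. By (1), outside an event of probability $2(n^2+1)^{(4k+3)^2}e^{-u}$,
$$\Big|\sqrt{N_{P,I}}-\Big(\sum_{t\in I}\nu_I(J_t)\Big)^{1/2}\Big|\le3\sqrt u\qquad\text{for all }P.$$

Next, intervals have at most $n^2+1$ traces on the entries of $h$. Apply (1), without conditioning, to $|I|\nu_I(J)$. Outside an event of probability $2(n^2+1)e^{-u}$, all intervals $J$ satisfy $|\sqrt{\nu_I(J)}-\sqrt{\nu_h(J)}|\le3\sqrt{u/|I|}$. The triangle inequality in $\ell^2(I)$ now gives
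$$\Big|\sqrt{N_{P,I}}-\Big(\sum_{t\in I}\nu_h(J_t)\Big)^{1/2}\Big|\le6\sqrt u.$$
Since $\bar N_P=\sum_{t\in T_k}\nu_h(J_t)$, a union bound and the Euclidean triangle inequality over the at most $k+1$ classes finish the proof. ∎

### 4.2 Exact Confidence

For each permutation $\pi$, let
$$Z_\pi(\mu)=\sup_{j,\;0\le k<n/2}\left\{\frac{\Delta_k\big((\mu-g_j(x))_\pi,\,y-\mu\big)^2}{36(k+1)}-L_j-(4k+4)^2\log(n^2+1)\right\}.$$
With an independent uniform variable $\vartheta\in[0,1]$ for tie-breaking, define
$$A_n=\Big\{\mu:\ \#\{\pi:Z_\pi(\mu)>Z_{\rm id}(\mu)\}+\vartheta\,\#\{\pi:Z_\pi(\mu)=Z_{\rm id}(\mu)\}>\delta\,n!\Big\}.$$

**Theorem 1.** *The region $A_n$ is exact. Moreover, for every data set, every $\mu\in A_n$ and all $j,k$,*
$$\Delta_k(\mu-g_j(x),y-\mu)^2\le\Lambda_{j,k}:=36(k+1)\Big[L_j+(4k+4)^2\log(n^2+1)+\log\tfrac1\delta\Big].\tag{4}$$

*Proof.* The variable $Z_\pi(y^*)$ is a fixed function of $(x_\pi,\varepsilon)$. Given $\varepsilon$ and the unordered inputs, all orderings of the inputs are equally likely. Hence the randomized rank in the definition of $A_n$, divided by $n!$, is uniform on $[0,1]$ at $\mu=y^*$. This proves exactness.

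Now fix the data and any $\mu$. We have $(4k+4)^2-(4k+3)^2=8k+7$ and $\sum_k4(k+1)2^{-8k-7}<1$. By Lemma 1 and a union bound over $j$ and $k$, at most a $\delta$ fraction of the permutations satisfy $Z_\pi(\mu)>\log(1/\delta)$. Thus $Z_{\rm id}(\mu)>\log(1/\delta)$ implies $\mu\notin A_n$, which gives (4). ∎

Inequality (4) is deterministic. It therefore controls all points of the region at once, including those tailored to the realized noise.

### 4.3 The Optimal Limiting Radius

**Assumption 2.** *The dictionary satisfies $\inf_j\mathbb E[\,|f_*(x_1)-g_j(x_1)|\wedge1\,]=0$.*

This does not restrict $f_*$. Finite Gaussian kernel expansions with rational centers and coefficients are dense in $C_0(\mathbb R^d)$. They therefore satisfy Assumption 2 for every measurable $f_*$ and every input law.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the noise be stationary and ergodic, with white radius $\rho$. Then*
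$$\limsup_{n\to\infty}\operatorname{rad}(A_n)\le\rho\qquad\text{almost surely.}$$
*If the input law is nonatomic, then all honest regions $R_n$ satisfy*
$$\liminf_{n\to\infty}\mathbb P(\operatorname{rad}(R_n)\ge r)\ge1-\delta\qquad\text{for every }r<\rho.$$
*For such inputs, consistent honest regions exist if and only if $\rho=0$.*

*Proof.* For the lower bound, take a white component $Q$ with $\operatorname{sp}(Q)>r$. Then apply Proposition 1, noting that $\nu_H\to Q$ almost surely.

For the upper bound, put $u^j=y^*-g_j(x)$. Almost surely, the empirical laws of all finite windows of $\varepsilon$, and the laws $\nu_{u^j}$ for all $j$, converge weakly to their true laws. Fix such a realization, and take any $\mu=\mu^{(n)}\in A_n$ along a subsequence. It suffices to find a further subsequence along which $\operatorname{dist}(\mu,y^*)$ converges to a number that is at most $\rho$.

Write $h=\mu-y^*$, $e=y-\mu$ and $h^j=h+u^j=\mu-g_j(x)$. By (4), for fixed $j$ and $k$, the counts formed from $(h^j,e)$ satisfy
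$$\sup_{P\in\mathcal P_k}|N_P-\bar N_P|/n\le2\sqrt{\Lambda_{j,k}/n}\to0.\tag{5}$$
Adding a constant to $\mu$ affects neither (5) nor the distance. We may thus assume that $h^1$ has median zero.

*Tightness.* The vectors $v=h^1+e=\varepsilon+u^1$ have tight empirical laws. Let $m_n$ be a median of $e$. Apply (5), with $j=1$ and $k=0$, to the quadrant $\{h^1\ge0,\ e\ge m_n\}$ and to the opposite quadrant. It follows that both $\{v_t\ge m_n\}$ and $\{v_t\le m_n\}$ have frequency at least $1/4-o(1)$. Hence $m_n$ is bounded.

The quadrant $\{h^1>M,\ e\ge m_n\}$ gives
$$\tfrac12\,\nu_{h^1}((M,\infty))\le\nu_v((M+m_n,\infty))+o(1),$$
and the lower tail is handled in the same way. So the empirical laws of $h^1$ are tight, and therefore so are those of $h=h^1-u^1$ and $e=\varepsilon-h$.

*The limit process.* Extend $(h_t,e_t,u_t^1,u_t^2,\dots)_{t\le n}$ periodically to $t\in\mathbb Z$, and shift it by a uniformly random amount. This gives a stationary process for each $n$. Every coordinate is tight, so a subsequence converges in law to a stationary process $(H,E,U^1,U^2,\dots)$. We have $H+E\overset d=\varepsilon$ and $U_t^j\overset d=f_*(x_1)-g_j(x_1)$.

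*Independence.* Let $P$ be a lower orthant. Then $\bar N_P/n$ is the product of two frequencies: that of the condition on the central entry of $h^j$, and that of the conditions on the other $4k+1$ entries. Passing to the limit in (5) at continuity points shows that $H_0+U_0^j$ is independent of
$$\big((H_t+U_t^j)_{0<|t|\le k},\ (E_t)_{|t|\le k}\big).$$
By Assumption 2, $U_t^j\to0$ in probability along a sequence of indices $j$. Independence is preserved in this limit. Since $k$ is arbitrary, $H_0$ is independent of $((H_t)_{t\ne0},E)$.

By stationarity, the same holds at every time. Hence $H$ is i.i.d. and independent of $E$, so its marginal $Q$ is a white component. Finally, $\operatorname{dist}(\mu,y^*)=\operatorname{sp}(\nu_h)\to\operatorname{sp}(Q)\le\rho$. ∎

The construction does not use the law of the noise. The same region is therefore asymptotically optimal for all stationary ergodic noises, without moment or mixing conditions.

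## 5 Applications and Finite-Sample Bounds

### 5.1 White Components of Linear Processes

Let $\varepsilon=a*\xi$, that is, $\varepsilon_t=\sum_ia_i\xi_{t-i}$, where $a\in\ell^1(\mathbb Z)$ and the innovations $\xi_t$ are i.i.d., integrable and nondegenerate. Such a process is stationary and ergodic. We call it *nontrivial* if at least two coefficients $a_i$ are nonzero. A variable has a *Gaussian factor* if it is distributed as the sum of a nondegenerate Gaussian variable and an independent one.

**Theorem 3.**

**(a)** *The white components of a stationary Gaussian process are the Gaussian laws with variance in $[0,\lambda_\infty]$.*

**(b)** *Let $a*\xi$ be nontrivial, with $\mathbb E\exp(|\xi_0|^\gamma)<\infty$ for some $\gamma>1$. Then $\rho>0$ if and only if $\xi_0$ has a Gaussian factor and $\hat a$ has no zero. In particular, $\rho=0$ if the innovations are bounded.*

**(c)** *If $a*\xi$ is a stable autoregression and $\xi_0$ has a positive density whose logarithm is Lipschitz, then $\rho>0$.*

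*Proof.* (a) By Cramér's theorem, a white component is Gaussian. Its variance $v$ is at most every $\lambda_N$. Conversely, if $v\le\lambda_\infty$, then subtracting $vI$ from the covariance of the noise leaves the covariance of a Gaussian process $E$.

(b) Suppose that $\xi_0$ has a Gaussian factor and that $\hat a$ has no zero. Then $\varepsilon$ has an independent Gaussian summand whose spectral density is bounded away from zero, and (a) gives $\rho>0$.

Conversely, let $\varepsilon=H+E$, with $H$ nondegenerate, i.i.d. and independent of $E$. Both summands have finite variances, and $0<\operatorname{Var}H_0\le\lambda_\infty=\operatorname{Var}(\xi_0)\min|\hat a|^2$. So $\hat a$ has no zero. By Wiener's lemma, $a$ has a convolution inverse $b\in\ell^1$. As $a$ is nontrivial, $b$ has two nonzero coefficients $b_i,b_l$. From $\xi=b*H+b*E$ we get
$$(\xi_i,\xi_l)=(b_i,b_l)H_0+(Y,Y'),$$
where $(Y,Y')$ is independent of $H_0$. Hence the moment generating functions satisfy
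$$M_\xi(u)M_\xi(v)=M_H(b_iu+b_lv)\,M_{Y,Y'}(u,v).\tag{6}$$
All factors are finite for real arguments, so they are entire and (6) holds on $\mathbb C^2$.

By Young's inequality, $|M_\xi(z)|\le C\exp(|z|^{\gamma/(\gamma-1)})$. By Jensen's inequality, $M_{Y,Y'}(u,0)\ge e^{u\mathbb EY}$ for real $u$. Since $|M_H(z)|\le M_H(\operatorname{Re}z)$, the function $M_H$ has finite order.

If $M_H(z_0)=0$, then (6) gives $M_\xi(u)M_\xi((z_0-b_iu)/b_l)=0$ for all $u\in\mathbb C$. This is impossible for a product of two nonzero entire functions. So $M_H$ has no zeros, and by Hadamard's theorem it is the exponential of a polynomial. By Marcinkiewicz's theorem, this polynomial has degree at most two. Thus $H_0$ is Gaussian, and $\xi_i=b_iH_0+Y$ has a Gaussian factor.

(c) Write $\xi=b*\varepsilon$, with $b$ supported on $\{0,\dots,p\}$. Let $\phi$ be the innovation density, and put $K=\exp(\operatorname{Lip}(\log\phi)\|b\|_1)$. Choose $\eta\in(0,1/(2K))$ with $(1-2\eta K)^{2p}\ge1/2$. We show that the geometric law $\mathbb P(H_0=i)=(1-\eta)\eta^i$, $i\ge0$, is a white component.

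Let $J=\{-N,\dots,N\}$ and $F_\emptyset(z)=\prod_{t=-N}^{N+p}\phi(z_t)$. For $j\in J$ and $I\subseteq J$, define
$$(\tau_jF)(z)=F\big((z_t-b_{t-j})_t\big),\qquad F_I=\prod_{j\in I}(1-\eta\tau_j)\,F_\emptyset.$$
We claim that $F_I>0$ and that $\tau_iF_I\le2KF_I$ for $i\in J\setminus I$. This is clear for $I=\emptyset$.

Assume the claim for all proper subsets of $I$. Then adding an index of $I$ to such a subset multiplies the function pointwise by a factor in $[1-2\eta K,1]$. In particular, $F_I>0$. The set $I'=\{j\in I:|j-i|>p\}$ omits at most $2p$ indices of $I$, so $F_{I'}/2\le F_I\le F_{I'}$. Moreover, $F_{I'}$ is the product of $\prod_{t=i}^{i+p}\phi(z_t)$ and a function of the other coordinates. Therefore
$$\tau_iF_I\le\tau_iF_{I'}\le KF_{I'}\le2KF_I,$$
which proves the claim.

It follows that $(1-\eta)^{-|J|}F_J$ is the density of a random vector $Y^{(N)}$. Adding the independent vector $(H_jb_{t-j})_t$ acts on densities as $(1-\eta)(1-\eta\tau_j)^{-1}$. Hence $Y^{(N)}+\sum_{j\in J}(H_jb_{t-j})_t$ has density $F_\emptyset$.

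Each coordinate of $Y^{(N)}$ is thus tight in $N$. A subsequential limit $Y$, taken independent of $H$, satisfies $Y+b*H\overset d=\xi$ and $\sup_t\mathbb E|Y_t|<\infty$. Filtering by $a$ gives $a*Y+H\overset d=\varepsilon$. ∎

Part (b) uses the classical method of Linnik and Ostrovskii (1977), and the induction in (c) is modeled on the local lemma of Erdős and Lovász (1975). The Laplace law satisfies (c) and has no Gaussian factor, as its density is not smooth. So (b) fails for exponential tails.

### 5.2 Uncertainty Quantification under Bounded ARMA Noise

Theorem 2 rests on compactness and gives no rate. We now derive explicit outer approximations of $A_n$.

Fix $j$ and $k$, and let $r=y-g_j(x)$. Take two affine functions of $(r_{t-k},\dots,r_{t+k})$, with values $\varphi_t$ and $\psi_t$, in which $r_t$ has coefficient $+1$ and $-1$, respectively. For $w>0$, define the *corners* and the *violations* by
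$$\mathcal C(w)=\{t\in T_k:|\varphi_t+\psi_t|\le2w\},\qquad\mathcal V(w)=\{t\in\mathcal C(w):\varphi_t\wedge\psi_t<-w\}.$$
At a corner that is not a violation, the neighbors of $r_t$ confine it to an interval of length at most $4w$. This leaves little room for an independent model error.

**Lemma 2.** *Let $w_0>0$ and $w_i=2^iw_0$. For every choice of the two affine functions, every $\mu\in A_n$ satisfies*
$$\operatorname{dist}(\mu,g_j(x))^2\le16w_0^2+256\sum_{i\ge0:\ w_i\le1/4}w_i^2\,\frac{|\mathcal V(w_i)|+2\Lambda_{j,k}}{|\mathcal C(w_i)|},$$
*where a fraction with zero denominator is infinite.*

*Proof.* Put $h=\mu-g_j(x)$ and $e=y-\mu$, so that $r=h+e$. The sets
$$P=\{|\varphi+\psi|\le2w,\ \varphi<-w\},\qquad P'=\{|\varphi+\psi|\le2w,\ \psi<-w\}$$
are disjoint members of $\mathcal P_k$, and $N_P+N_{P'}=|\mathcal V(w)|$.

Replacing $h_t$ by $z$ leaves $\varphi_t+\psi_t$ unchanged. For $t\in\mathcal C(w)$, the values $z$ with $W_t[z]\notin P\cup P'$ form an interval $J_t$ of length $\varphi_t+\psi_t+2w\le4w$. By (4),
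$$\sum_{t\in\mathcal C(w)}\nu_h(J_t^c)=\bar N_P+\bar N_{P'}\le2|\mathcal V(w)|+4\Lambda_{j,k}.$$
Let $X,X'$ be independent with law $\nu_h$. For every corner $t$, we have $\mathbb P(|X-X'|>4w)\le2\nu_h(J_t^c)$. Hence this probability is at most $4(|\mathcal V(w)|+2\Lambda_{j,k})/|\mathcal C(w)|$. It remains to take expectations in
$$(X-X')^2\wedge1\le16w_0^2+\sum_{w_i\le1/4}64w_i^2\,\mathbb I(|X-X'|>4w_i).\qquad∎$$

The bound is evaluated by counting, and it stays valid if the affine functions are fitted to the same data. From now on, let
$$s_j^2=\operatorname{Var}\big(f_*(x_1)-g_j(x_1)\big)\in[0,\infty].$$

**Assumption 3.** *The noise is a nontrivial stable ARMA process $a*\xi$. The innovation density is supported on a compact interval, where it has bounded variation and is bounded away from zero.*

Uniform and truncated Gaussian innovations are examples. Neither the filter nor the density is known to the method.

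**Theorem 4.** *Let Assumptions 1 and 3 hold, and suppose that $\hat a$ has no zero. For every $\eta\in(0,1)$ there are constants $C,c>0$, depending only on $\eta$, $\delta$ and the noise law, with the following properties. For every $n$ and $f_*$, with probability at least $1-\eta$,*
$$\operatorname{rad}(A_n)^2\le C\inf_j\Big\{s_j^2+\frac{(L_j+\log^3n)\log^2n}n\Big\}.\tag{7}$$
*For nonatomic inputs, all honest regions satisfy $\liminf_n\mathbb P(\operatorname{rad}(R_n)\ge c/\sqrt n)\ge1-\delta-\eta$.*

*Proof.* Fix $j$ attaining the infimum within a factor of two. Since radii are at most one, we may assume that $s_j<\infty$ and that $n$ is large.

The inverse filter $b$ decays geometrically and has two nonzero coefficients $b_l,b_{l'}$. Let $\varphi_t^0$ and $\psi_t^0$ be $\xi_{t+l}/b_l$ and $-\xi_{t+l'}/b_{l'}$, each minus its essential infimum. These two variables are independent and nonnegative. They have bounded densities, and each is at most $w$ with probability at least $cw$, for $w\le1$. As affine functions of $\varepsilon$, they contain $\varepsilon_t$ with coefficient $+1$ and $-1$, respectively.

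Truncate these functions to the window $[t-k,t+k]$, where $k=\lceil C\log n\rceil\ge|l-l'|$. The noise is bounded, so we can make both truncation errors at most $1/n$. Let $\varphi_t,\psi_t$ be the truncated functions evaluated at $r-\mathbb E[f_*(x_1)-g_j(x_1)]$. Then
$$|\varphi_t-\varphi_t^0-U_t|\le1/n,\qquad|\psi_t-\psi_t^0-U_t'|\le1/n,$$
where $U_t,U_t'$ are the filtered, centered model errors. They depend only on $x_{t-k},\dots,x_{t+k}$. The variable $V_t=|U_t|+|U_t'|+2/n$ satisfies $\mathbb EV_t^2\le C(s_j^2+n^{-2})$. Put $w_0^2=C_1(s_j^2+k/n)$, with $C_1\ge1$ so large that $\mathbb P(V_t>w_0)\le1/2$.

*There are many corners.* Let $w_0\le w\le1/4$. The event $\{\varphi_t^0\le w/2,\ \psi_t^0\le w/2,\ V_t\le w\}$ has probability at least $cw^2$ and implies $t\in\mathcal C(w)$. These events are $2k$-dependent, so the variance of their count is at most $4k+1$ times its mean. By Chebyshev's inequality, $|\mathcal C(w_i)|\ge cnw_i^2$ for all $w_i\le1/4$, except with probability
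$$\sum_i\frac{Ck}{nw_i^2}\le\frac C{C_1}.$$
This is at most $\eta/3$ if $C_1$ is large.

*There are few violations.* Suppose that $t\in\mathcal C(w)$ and $\varphi_t<-w$. Since $w\ge1/n$, this implies
$$V_t>w,\qquad\varphi_t^0\le V_t,\qquad|\varphi_t^0+\psi_t^0+U_t+U_t'|\le4w.$$
Given the inputs, this has probability at most $CwV_t\,\mathbb I(V_t>w)$, because $\varphi_t^0$ and $\psi_t^0$ are independent and have bounded densities. The case $\psi_t<-w$ is symmetric. Summing the geometric series over $w_i<V_t$, we obtain
$$\mathbb E\sum_i|\mathcal V(w_i)|\le Cn\,\mathbb EV_t^2\le Cnw_0^2.$$

We also have $\mathbb E\operatorname{dist}(g_j(x),y^*)^2\le2s_j^2$. Apply Markov's inequality to the last two bounds, each at level $\eta/3$. There are $O(\log n)$ scales $w_i\le 1/4$, so Lemma 2 gives $\operatorname{rad}(A_n)^2\le C(w_0^2+\Lambda_{j,k}\log n/n)$ with probability at least $1-\eta$. Since $\Lambda_{j,k}\le C(L_j+\log^3n)\log n$, this proves (7).

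*Lower bound.* Apply Proposition 1 with $E\overset d=\varepsilon$, and with $H_t$ equal to $\theta\in(0,1]$ with probability $M/n$ and to zero otherwise. Adding $\theta$ to one noise term shifts the innovations by $\theta b_i$, $i\in\mathbb Z$. Their density has bounded variation, so this costs at most $C\theta\|b\|_1$ in total variation. Hence $\operatorname{TV}(H+E,\varepsilon)\le CM\theta$.

Unless $H$ is constant, which has probability $e^{-M}+o(1)$, we have $\operatorname{sp}(\nu_H)^2\ge\theta^2/n$. Choose $M$ large and then $\theta$ small. ∎

For example, let the dictionary consist of one kernel estimate $g_1$, trained on independent data, with $L_1=0$. Then $\sup_{\mu\in A_n}\operatorname{dist}(\mu,g_1(x))$ is an upper confidence bound on its error under every noise. Under the noises of Theorem 4, this bound is of order $s_1+n^{-1/2}\log^{5/2}n$.

### 5.3 Uncertainty Quantification from the Spectrum

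We now give an honest region that exploits small values of the noise spectrum. It is based on a tapered, averaged periodogram, as in Welch (1967). For each $j$, put
$$\ell=\lceil\log n\rceil,\qquad q=q_j=\lceil L_j+\log(2n^2/\delta)\rceil,\qquad m=m_j=\lfloor n/(2q)\rfloor,\qquad D=\lfloor m/\ell\rfloor.$$
Indices $j$ with $D=0$ are discarded.

Let $\chi\in\mathbb R^{\{0,\dots,m-1\}}$ be the $\ell$-fold convolution of the uniform distribution on $\{0,\dots,D-1\}$, rescaled to unit Euclidean norm. Before rescaling, its entries are at most $1/D$ and its squared norm is at least $1/m$. Hence
$$\|\chi\|_\infty^2\le4\ell^2/m,\qquad|\hat\chi(\omega)|^2\le m\,(2D|\omega|)^{-2\ell}\quad\text{for }0<|\omega|\le1/2.\tag{8}$$
For $\theta\in\{0,1/n^2,\dots,1-1/n^2\}$, let $b^\theta$ be the longer of the vectors $(\chi_t\cos2\pi\theta t)_t$ and $(\chi_t\sin2\pi\theta t)_t$, rescaled to unit norm. Thus $\|b^\theta\|_\infty^2\le8\ell^2/m$.

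Let $Y_i^\theta$ be the inner product of $b^\theta$ with the $i$th consecutive block of length $m$ of $y-g_j(x)$. Define
$$\hat v_j=\min_\theta\frac1q\sum_{i=1}^q\big(Y_{2i}^\theta-Y_{2i-1}^\theta\big)^2,\qquad B_n=\bigcap_j\Big\{\mu:\operatorname{dist}(\mu,g_j(x))^2\le C_2\Big(\hat v_j+\frac{\ell^2}{m_j}\Big)\Big\}.$$
Each of these balls can be computed in polynomial time.

**Theorem 5.** *There are absolute constants $C_2$ and $C$ such that $B_n$ is honest and, under Assumption 1, every weakly stationary noise satisfies*
$$\mathbb E\operatorname{rad}(B_n)^2\le C\inf_j\Big\{s_j^2+\lambda_{\lceil n/(Cq_j\log n)\rceil}+\frac{q_j\log^2n+\operatorname{Var}\varepsilon_1}n\Big\}.$$
*If the noise is also Gaussian and the input law is nonatomic, then every honest region satisfies $\operatorname{rad}(R_n)^2\ge(\lambda_n\wedge1)/4$ with probability at least $1-\delta-o(1)$. The $o(1)$ term depends only on $n$.*

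*Proof.* *Honesty.* Fix $j$, and let $\sigma$ be the spread of the law of $u_t=f_*(x_t)-g_j(x_t)$. Put $w=\sigma/(8e^2C_0)$. If $4w^2<8\ell^2/m$, then $\sigma^2\le C\ell^2/m$.

Otherwise, $2w\ge\|b^\theta\|_\infty$ for all $\theta$. With independent copies $u'_t$, we then have
$$\sum_t\mathbb E\big[(2w)^{-2}(b_t^\theta)^2(u_t-u_t')^2\wedge1\big]\ge\sigma^2/(2w)^2.$$
Condition on the noise. The $q$ differences $Y_{2i}^\theta-Y_{2i-1}^\theta$ are independent. By (2), each lies in $[-w,w]$ with probability at most $2C_0w/\sigma=1/(4e^2)$. The probability that at least half of them do is at most $2^q(4e^2)^{-q/2}=e^{-q}$. A union bound over $\theta$ gives $\hat v_j\ge w^2/2$, except with probability $n^2e^{-q}$. In both cases, therefore, $\sigma^2\le C(\hat v_j+\ell^2/m)$ outside an event of that probability.

By (3), there is a $z$ with $\mathbb E[(u_t-z)^2\wedge1]\le\sigma^2$. Chernoff's bound gives $\sum_t[(u_t-z)^2\wedge1]\le2n\sigma^2+q$, except with probability $e^{-q}$. Then (3) yields $\operatorname{dist}(y^*,g_j(x))^2\le8\sigma^2+4/m$. Since $\sum_j(n^2+1)e^{-q_j}\le\delta$, the region is honest for a large enough absolute constant $C_2$.

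*Size.* Fix $j$, and put $N=\lfloor D/150\rfloor$. If $N=0$, then $q\log^2n/n\ge c$ and the bound is trivial. Otherwise, $N\ge n/(Cq\log n)$ and $m\ge n/(4q)$.

Let $z\in\mathbb R^N$ be a unit eigenvector for $\lambda_N$, and put $F=|\hat z|^2$. Then $\int F=1$, and $\int|F'|\le4\pi N$ by the Cauchy–Schwarz inequality and Parseval's identity. Partition the circle into $26N$ equal arcs $I$. We have $\sum_I|I|\inf_IF\ge1-4\pi/26\ge1/2$. Since $\lambda_N=\int F\,dS$, some arc satisfies
$$S(I)\le2\lambda_N|I|.$$

Let $G(\theta)=\int|\hat\chi(\omega-\theta)|^2\,dS(\omega)$. This is the sum of the noise variances for the cosine and the sine filter, before rescaling. By (8), $|\hat\chi(\omega)|^2\le me^{-2\ell}\le1/n$ whenever $|I|/4\le|\omega|\le1/2$. Averaging over $\theta$ in the middle half of $I$, we find a $\theta$ with
$$G(\theta)\le\frac{2S(I)}{|I|}+\frac{\operatorname{Var}\varepsilon_1}n\le4\lambda_N+\frac{\operatorname{Var}\varepsilon_1}n.$$
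Moving $\theta$ to the nearest grid point changes $\sqrt{G(\theta)}$ by at most $\pi m^{3/2}n^{-2}\sqrt{\operatorname{Var}\varepsilon_1}$. At that grid point, the variables $Y_i^\theta$ have a common mean and variance at most $s_j^2+2G(\theta)$. Hence
$$\mathbb E\hat v_j\le C\big(s_j^2+\lambda_N+\operatorname{Var}\varepsilon_1/n\big).$$
The triangle inequality and $\mathbb E\operatorname{dist}(g_j(x),y^*)^2\le2s_j^2$ give the upper bound.

*Lower bound.* In $\mathbb R^n$ we have $\varepsilon\overset d=\sqrt{\lambda_n}\,\Gamma+E$, with a standard Gaussian vector $\Gamma$ independent of $E$. Moreover,
$$\operatorname{sp}(\nu_{\sqrt{\lambda_n}\Gamma})^2\ge(\lambda_n\wedge1)\operatorname{sp}(\nu_\Gamma)^2,\qquad\operatorname{sp}(\nu_\Gamma)^2\to\mathbb E[2\Gamma_1^2\wedge1]>1/4\quad\text{a.s.}$$
Now apply Proposition 1. ∎

Consider stationary Gaussian noise of unit variance, and a function $f_*$ in the dictionary. The optimal squared radius then lies between $\lambda_n/4$ and $C(\lambda_{\lceil n/(C\log^2n)\rceil}+n^{-1}\log^3n)$.

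### 5.4 Adaptation to Unknown Smoothness

**Corollary 1.** *Build $A_n$ and $B_n$ with $\delta/2$ in place of $\delta$. Then $A_n\cap B_n$ is honest. Under Assumption 1, its radius satisfies (7) with probability at least $1-\eta$ for every noise of Assumption 3, and for every weakly stationary noise with $\lambda_N=O(1/N)$.*

*Proof.* Honesty follows by a union bound. If $\lambda_N=O(1/N)$, use Theorem 5 and Markov's inequality. Under Assumption 3, either Theorem 4 applies or $\hat a(\omega_0)=0$ for some $\omega_0$. In the latter case, the spectral density is at most $C(\omega-\omega_0)^2$. Integrating it against the Fejér kernel centered at $\omega_0$ gives $\lambda_N=O(1/N)$. ∎

The same Fejér bound covers all *band-limited* noises and all finite-variance ARMA noises with a zero on the unit circle, including Gaussian ones.

Bound (7) is an index of resolvability in the sense of Barron and Cover (1991). Let the inputs lie in $[0,1]^d$, and consider the Sobolev spaces of integer order $\beta>d/2$, which are the RKHSs of Matérn kernels. The ball of radius $R$ has a sup-norm $2^{-i}$-net whose log-cardinality is $O((2^iR)^{d/\beta})$ (Birman and Solomyak, 1967).

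Put these nets into the dictionary for all positive integers $i,R$ and all integers $\beta>d/2$. Give each element the weight $\log|\text{net}|+i+R+\beta$. If $f_*$ happens to have smoothness $\beta$, optimizing (7) over $i$ gives, for the noises of Corollary 1,
$$\operatorname{rad}(A_n\cap B_n)=O_{\mathbb P}\Big((n^{-1}\log^2n)^{\beta/(2\beta+d)}\Big).$$
Up to the logarithm, this is the usual rate of optimally tuned kernel ridge regression. It is faster than $n^{-1/4}$ for every $\beta>d/2$. One region attains it for all these $\beta$, while keeping its coverage for every measurable function and every noise allowed by Assumption 1.

## 6 Conclusions

We determined when confidence regions for ideal representations can shrink if no assumption is made on the true function or on the law of the noise. With i.i.d. inputs, a rough model error behaves as white noise. For stationary ergodic noise, this ambiguity is the only obstacle to consistency, and one exact region attains the resulting limit. For bounded ARMA noises with sharp-edged innovations, and for noises whose spectrum vanishes fast enough at some frequency, the regions adapt to the estimation error down to a nearly parametric level.

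Several questions remain open. We have no efficient algorithm for the full region $A_n$, only for the bounds of Lemma 2 and the balls of Theorem 5. The logarithmic factors are probably not optimal. Theorem 3 does not cover all heavy-tailed innovations, and sharp rates for light-tailed, non-Gaussian innovations without sharp edges are unknown. Finally, it would be useful to find the analogue of a white component for dependent inputs, which arise in dynamical systems.
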